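\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}

\title{Thresholds for quasi-Walrasian equilibria\\ in discrete exchange economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quasi-Walrasian equilibrium of quality $q$, a notion due to Lehmann, unallocated items are free and every agent gets at least a fraction $q$ of the best utility available at the posted item prices. Lehmann showed that an economy with complementarities may have no such equilibrium with $q>0$. This paper bounds the quality that can be guaranteed when complementarities are absent.
Every economy of $n$ subadditive agents has an equilibrium of quality $\frac{1}{n+1}$. No quality above $\frac1n$ can be guaranteed, even for submodular valuations that are arbitrarily close to additive.
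For XOS agents who each have use for at most $k$ items, the best guarantee is exactly $\frac1k$.
Among the classes containing the unit-demand valuations, the largest one that always has equilibria of positive quality consists of the valuations in which no bundle is worth more than the sum of its items. On $m\geq3$ items its best guarantee is exactly $\frac1m$.
In particular, $a$-submodularity guarantees no positive quality for any $a>1$.
For submodular valuations on $m\geq3$ items we place the best guarantee between $\frac1m$ and $\frac{1}{\sqrt{m-1}}$.

Keywords: discrete exchange economies; quasi-Walrasian equilibria; item prices; lower bounds
\end{abstract}

\section{Background} \label{sec:background}
A Walrasian equilibrium asks two things of item prices: each agent must receive a best bundle, and each item that has a positive price must be sold. With indivisible items the two demands are often incompatible. Shapley and Shubik~\cite{SS} showed that they can be met when each agent wants one item, and Kelso and Crawford~\cite{KC} extended this to gross substitutes valuations. Gul and Stacchetti~\cite{GS} showed that one cannot go further: any other valuation, in the company of suitable unit-demand agents, leaves the economy without an equilibrium.

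Many relaxations have therefore been studied. Feldman, Gravin and Lucier~\cite{FGL} let priced items remain unsold, and found that a factor $\Omega(\sqrt m)$ of the social value may be lost with $m$ items and two submodular agents. Fu, Kleinberg and Lavi~\cite{FKL} ask only that agents can afford their bundles and do not wish to enlarge them. Other works let agents overvalue what they own~\cite{BDO,EFF}, or give each item two prices~\cite{FSW}. Roughgarden, Talgam-Cohen and Vondr\'ak~\cite{RTV} study which welfare guarantees survive when valuations are only close to substitutes.

Lehmann~\cite{Leh} attached quality parameters to the equilibria of~\cite{FKL}. He showed that the resulting {\em local equilibria} exist for $a$-submodular valuations, with a quality that declines gradually as the bound $a$ on complementarity grows. In Appendix~E of the same paper he tried the same approach on Walrasian equilibria. A {\em $q$-quasi-Walrasian equilibrium} keeps a single price for each item, keeps market clearing, and lets agents consider all bundles. It only asks each agent to be content with a fraction $q$ of the best utility. (A relaxation of this kind is also used for Fisher markets with divisible goods, where the issue is computational~\cite{DFHM}.) Lehmann proved that such an equilibrium attains a fraction $q$ of the optimal social value. He then exhibited an economy of two agents and three items in which $q$ must be $0$, and concluded that Walrasian equilibria do not degrade gracefully.

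In that economy single items are worthless and pairs are valuable. Its valuations are neither subadditive nor $a$-submodular for any $a$. The example thus leaves open what happens in the very economies in which local equilibria behave well. For all it shows, every submodular economy might have a $\frac12$-quasi-Walrasian equilibrium. I know of no later work on this question.

\section{This paper} \label{sec:this}
We ask how far Lehmann's negative result can be pushed, and where it stops being true. Throughout, $n$ is the number of agents and $m$ the number of items.

The collapse to quality $0$ occurs with $a$-submodular valuations for every $a>1$, but never for $a=1$. The exact dividing line is a condition weaker than subadditivity: no bundle should be worth more than the sum of the values of its items. Any valuation that violates it, joined by suitable unit-demand agents, forces $q=0$. If all valuations satisfy it, quality $\frac1m$ is attainable. For $m\geq3$ nothing better can be promised under this condition alone, even with two agents.

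For subadditive valuations there is a guarantee that does not depend on the number of items: quality $\frac1{n+1}$ is always attainable. We derive this from an existence theorem that holds for {\em all} monotone valuations. There are always market-clearing prices at which no agent prefers a bundle taken from the holdings of one single agent, or from the unsold items.

Our main results are three lower bounds, by which we mean economies without good equilibria.
\begin{itemize}
\item With $n\geq2$ submodular agents no quality above $\frac1n$ can be guaranteed, even if all marginal values lie between $1-\epsilon$ and $1$. This matches the guarantee $\frac1{n+1}$ up to a factor $1+\frac1n$. For two agents the threshold is exactly $\frac12$.
\item The preceding construction uses exponentially many items. A different one shows that, with submodular agents and $m\geq3$ items, no quality above $\frac1{\sqrt{m-1}}$ can be guaranteed. We do not know whether this bound is tight.
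\item Suppose that the agents are XOS and that each has use for at most $k$ items. One obtains quality $\frac1k$ by selling at most one item to each agent. We show that no larger quality can be guaranteed: in the worst case, the possibility of selling bundles gains nothing.
\end{itemize}
The last bound is the least obvious one. It rests on a gadget in which any quality above $\frac1k$ makes a small discount grow exponentially as it passes from agent to agent.

\section{Plan of this paper} \label{sec:plan}
Section~\ref{sec:model} fixes the definitions.
Section~\ref{sec:positive} identifies the valuations for which a positive quality is assured.
Section~\ref{sec:bilateral} proves the existence theorem for arbitrary valuations.
Section~\ref{sec:agents} applies it to subadditive economies and proves the lower bound in terms of $n$.
Section~\ref{sec:restricted} introduces an auxiliary model, used in Section~\ref{sec:items} for the bound in terms of $m$ and in Section~\ref{sec:demand} for the bound in terms of $k$.
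Section~\ref{sec:open} collects the results and the remaining gaps, and Section~\ref{sec:conclusion} comments on their meaning.
Two short proofs are deferred to the appendices.

\section{Economies, outcomes and quasi-Walrasian equilibria} \label{sec:model}
An economy consists of a set $X$ of $m\geq1$ items and a set $N=\{1,\ldots,n\}$ of agents. Agent $i$ has a valuation $v_i:2^X\to\mathbb{R}$ that is monotone and satisfies $v_i(\emptyset)=0$. We write $v(j)$ for $v(\{j\})$ and $v(j\mid A)$ for $v(A\cup\{j\})-v(A)$. For a vector $p$ indexed by items, $p(A)$ stands for $\sum_{j\in A}p_j$.

An {\em outcome} is a partition $S_0,S_1,\ldots,S_n$ of $X$ into possibly empty parts, together with prices $p_j\geq0$ that vanish on $S_0$. Agent $i$ {\em holds} $S_i$, and the items of $S_0$ are {\em unallocated}. The utility of a bundle $A$ for agent $i$ is $u_i(A)=v_i(A)-p(A)$. By the utility of agent $i$ we mean $u_i(S_i)$.

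\begin{definition}[Lehmann~\cite{Leh}] \label{def:quasi}
Let $0\leq q\leq1$. An outcome is a quasi-Walrasian equilibrium of quality $q$, for short a {\em $q$-equilibrium}, if
\[
u_i(S_i)\;\geq\;q\,u_i(A)\qquad\mbox{for all } i\in N \mbox{ and } A\subseteq X .
\]
\end{definition}

The $1$-equilibria are the Walrasian equilibria. A family of economies {\em guarantees} quality $q$ if each of its members has a $q$-equilibrium. Two properties of a $q$-equilibrium with $q>0$ will be used constantly:
\begin{itemize}
\item no agent has negative utility, as one sees by taking $A=\emptyset$;
\item if some bundle has positive utility for an agent, then that agent has positive utility.
\end{itemize}

A valuation $v$ is
\begin{itemize}
\item {\em unit-demand} if $v(A)=\max_{j\in A}v(j)$ for all nonempty $A$;
\item {\em $a$-submodular}~\cite{LLN}, for $a\geq1$, if $v(j\mid B)\leq a\,v(j\mid A)$ whenever $A\subseteq B$ and $j\notin B$, and {\em submodular} if this holds with $a=1$;
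\item {\em XOS} if it is a maximum of additive valuations;
\item {\em subadditive} if $v(A\cup B)\leq v(A)+v(B)$ for all $A,B$;
\item {\em singleton-bounded} if $v(A)\leq\sum_{j\in A}v(j)$ for all $A$;
\item {\em $k$-demand} if every bundle has a subset of at most $k$ items with the same value.
\end{itemize}
The unit-demand, submodular, XOS, subadditive and singleton-bounded valuations form an increasing sequence of classes; see~\cite{LLN} for the middle inclusions. The complexity of exact equilibria for $k$-demand valuations is studied in~\cite{DMS}.

Two remarks will help in reading our examples. First, none of them depends on exact ties. For fixed $n$, $m$ and $q$, the economies that have a $q$-equilibrium form a closed set, because there are finitely many allocations and equilibrium prices are at most $\max_iv_i(X)$. The absence of a $q$-equilibrium therefore survives small changes of the valuations.

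Secondly, bounds for local equilibria do not carry over to our setting. Appendix~E of~\cite{Leh} states that a $q$-equilibrium is a $q$-local equilibrium, but this fails in general for $q<1$. Take two items and two agents with $v_i(A)=|A|$, and give one item to each agent at price $0$. This is a $\frac12$-equilibrium. It is not a local equilibrium of positive quality, since each agent has a positive marginal value for a free item that it does not hold. We make no use of that statement.

\section{Equilibria of positive quality} \label{sec:positive}
A first guarantee is obtained by ignoring bundles altogether.

\begin{theorem} \label{the:matching}
If all valuations are singleton-bounded and $k$-demand, there is a $\frac1k$-equilibrium. In particular, every economy of singleton-bounded valuations has a $\frac1m$-equilibrium.
\end{theorem}
\begin{proof}
Apply the theorem of Shapley and Shubik~\cite{SS} to the numbers $v_i(j)$. It gives an outcome in which each agent holds at most one item and $u_i(S_i)\geq\max\{0,u_i(j)\}$ for all $i$ and $j$. Given $i$ and $A$, let $B\subseteq A$ satisfy $|B|\leq k$ and $v_i(B)=v_i(A)$. Then
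\[
u_i(A)\;\leq\;u_i(B)\;\leq\;\sum_{j\in B}u_i(j)\;\leq\;k\,u_i(S_i).
\]
For the second claim, note that every valuation is $m$-demand.
\end{proof}

To show that singleton-boundedness cannot be dispensed with, we need a way to put a floor under prices. A {\em guard of item $j$ at level $r_j\geq0$} is the unit-demand agent who values a bundle at $r_j$ if it contains $j$ and at $0$ otherwise.

\begin{lemma} \label{the:guards}
Suppose each item $j$ has two guards at level $r_j$. In a $q$-equilibrium with $q>0$ one has $p_j\geq r_j$ for all $j$, with equality whenever $j$ is unallocated or held by any of the guards.
\end{lemma}
\begin{proof}
One of the two guards of $j$ does not hold $j$. Its utility is not positive, and so $p_j\geq r_j$. If $j$ is unallocated, then $0=p_j\geq r_j\geq0$. A guard who holds $S$ values it at no more than $r(S)$ and has nonnegative utility. Hence $p(S)\leq r(S)$, which forces $p_j=r_j$ on $S$.
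\end{proof}

The next theorem is the counterpart, for positive quality, of the maximality theorem of~\cite{GS}. Its proof uses guards to isolate the familiar conflict between an agent who wants all of a set and an agent who wants any one of its items.

\begin{theorem} \label{the:maximal}
Let $v_1$ be a valuation that is not singleton-bounded. One can add unit-demand agents so that the resulting economy has no $q$-equilibrium with $q>0$.
\end{theorem}
\begin{proof}
Let $T$ be minimal under inclusion with $\delta=v_1(T)-\sum_{j\in T}v_1(j)>0$. Then $|T|\geq2$. Put $r_j=v_1(j)$ for $j\in T$ and $r_j=v_1(X)+1$ for $j\notin T$. We have
\begin{equation} \label{eq:net}
v_1(T)-r(T)=\delta,\qquad v_1(A)-r(A)\leq0\quad\mbox{for all } A\neq T .
\end{equation}
Give each item $j$ two guards at level $r_j$. Add a unit-demand agent $2$ who values $j\in T$ at $r_j+\frac34\delta$ and the other items at $0$. Note that $v_2(A)-r(A)\leq\frac34\delta$ for all $A$.

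Consider a $q$-equilibrium with $q>0$ and let $\bar p=p-r$. By Lemma~\ref{the:guards}, $\bar p$ is nonnegative and vanishes outside $S_1\cup S_2$.

If $S_1=T$, the utility of agent $2$ is not positive, so $\bar p_j\geq\frac34\delta$ for all $j\in T$. Then $u_1(S_1)\leq\delta-\frac32\delta<0$, which is impossible.

If $S_1\neq T$, then~(\ref{eq:net}) and $u_1(S_1)\geq0$ give $u_1(S_1)=0$ and $\bar p(S_1)=0$. From $u_2(S_2)\geq0$ we get $\bar p(S_2)\leq\frac34\delta$. Hence $u_1(T)=\delta-\bar p(T)\geq\frac14\delta>0$, contradicting $u_1(S_1)=0$.
\end{proof}

\begin{corollary} \label{the:asub}
For every $a>1$ there is an $a$-submodular economy with two items that has no $q$-equilibrium with $q>0$.
\end{corollary}
\begin{proof}
The valuation that gives $1$ to each of two items and $1+a$ to the pair is $a$-submodular and not singleton-bounded. Unit-demand valuations are submodular.
\end{proof}

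The following example shows that the quality $\frac1m$ of Theorem~\ref{the:matching} is the best possible for singleton-bounded valuations, already with two agents.

\begin{example} \label{ex:grand}
Let $m\geq3$ and $0<\epsilon<1$. Each of two agents values $X$ at $m-\epsilon$ and every other nonempty bundle at $1$.
\end{example}
Consider a $q$-equilibrium with $q>0$. If one agent held $X$, the other would force all prices to be at least $1$, and the first would have negative utility. So the two bundles have total value at most $2$. With $P=p(X)$, the two utilities add up to at most $2-P$, and in particular $P\leq2$. The bundle $X$ has utility $m-\epsilon-P>0$ for both agents. Therefore
\[
q\;\leq\;\frac{1-P/2}{m-\epsilon-P}\;\leq\;\frac1{m-\epsilon},
\]
where the second inequality uses $m-\epsilon\geq2$.

\section{Bilateral equilibria} \label{sec:bilateral}
In Example~\ref{ex:grand} the bundle that an agent longs for has to be collected from several places. We now show that, in any economy, only bundles of this kind stand in the way of an equilibrium.

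\begin{definition}
An outcome is a {\em bilateral equilibrium} if $u_i(S_i)\geq u_i(A)$ for every agent $i$, every $l\in\{0,1,\ldots,n\}$ and every $A\subseteq S_l$.
\end{definition}

Thus no agent would give up its bundle in order to buy, at the posted prices, any part of the bundle of one agent or any set of unallocated items.

The proof below combines two known ideas. One is to hand out minimal envied subsets of the unallocated items, as Chaudhury, Kavitha, Mehlhorn and Sgouritsa~\cite{CKMS} do in fair division without money. The other is to raise utilities, rather than prices, in steps of $\epsilon$, as in the reverse auction of Bertsekas, Casta\~n\'on and Tsaknakis~\cite{BCT}.

\begin{theorem} \label{the:bilateral}
Every economy has a bilateral equilibrium.
\end{theorem}
\begin{proof}
Fix $\epsilon>0$. We modify an outcome step by step, writing $t_i$ for the current utility of agent $i$. We maintain $t_i\geq0$ and
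\begin{equation} \label{eq:invariant}
v_i(A)-p(A)\;\leq\;t_i+\epsilon\qquad\mbox{for all } i,l\in N \mbox{ and } A\subseteq S_l .
\end{equation}
At the start all items are unallocated, and these conditions hold.

Call $B\subseteq S_0$ {\em wanted} if $v_i(B)>t_i+\epsilon$ for some $i$. The empty set is not wanted. As long as a wanted set exists, choose one, $B$, that is minimal under inclusion. Let $w$ be an agent that maximizes $v_i(B)-t_i$ and put
\[
P\;=\;v_w(B)-t_w-\epsilon\;>\;0 .
\]
The items held by $w$ become unallocated and their prices are reset to $0$. Agent $w$ receives $B$, and each item of $B$ gets the price $P/|B|$.

This step raises $t_w$ by exactly $\epsilon$ and changes no other $t_i$. Hence~(\ref{eq:invariant}) remains true for $l\neq w$. For $l=w$ it holds even with the old values of the $t_i$. Indeed, $v_i(B)-P\leq t_i+\epsilon$ by the choice of $w$. A proper subset $A$ of $B$ was not wanted, so $v_i(A)-p(A)\leq v_i(A)\leq t_i+\epsilon$.

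Since $t_i\leq v_i(X)$, the process stops. At that point no set is wanted, so the inequality in~(\ref{eq:invariant}) also holds for all $A\subseteq S_0$.

Now let $\epsilon$ tend to $0$. There are finitely many allocations, and all prices lie between $0$ and $\max_iv_i(X)$. Along a suitable sequence the final allocation is therefore constant and the final prices converge. The limit is an outcome and a bilateral equilibrium.
\end{proof}

\section{Subadditive economies: the number of agents} \label{sec:agents}
For a subadditive agent, the utility of a bundle is at most the sum of the utilities of its pieces.

\begin{theorem} \label{the:subadditive}
Every economy of $n$ subadditive agents has a $\frac1{n+1}$-equilibrium. Every economy of two subadditive agents has a $\frac12$-equilibrium.
\end{theorem}
\begin{proof}
In a bilateral equilibrium, which exists by Theorem~\ref{the:bilateral}, we have for all $i$ and $A$
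\[
u_i(A)\;\leq\;\sum_{l=0}^{n}u_i(A\cap S_l)\;\leq\;(n+1)\,u_i(S_i).
\]
The claim for two agents is proved in Appendix~\ref{app:two}.
\end{proof}

The estimate above looks wasteful. A fraction $\frac1n$ is what one would get by dividing a large supply of small items evenly and charging nothing, and one would expect prices to do much better. In the worst case they do not. The set system in the next proof is the product form of the partition systems used by Feige~\cite{Fei} for covering problems.

\begin{theorem} \label{the:agents}
Let $n\geq2$, $\frac1n<q\leq1$ and $0<\epsilon<1$. There is an economy of $n$ submodular agents, in which every marginal value $v_i(j\mid A)$ with $j\notin A$ lies in $[1-\epsilon,1]$, that has no $q$-equilibrium.
\end{theorem}
\begin{proof}
Choose an integer $h\geq2$ with $qn(1-\frac1h)>1$. Let $X=\{1,\ldots,h\}^n$ and let $X_{i,b}$ be the set of items whose $i$th coordinate is $b$. With $\delta=\epsilon/m^h$ put
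\[
v_i(A)\;=\;|A|-\delta\prod_{b=1}^{h}|A\cap X_{i,b}| .
\]
For $j\in X_{i,b}$ with $j\notin A$ we have $v_i(j\mid A)=1-\delta\prod_{b'\neq b}|A\cap X_{i,b'}|$. This number lies in $[1-\epsilon,1]$ and does not increase with $A$. So $v_i$ is a submodular valuation of the required kind.

Suppose there is a $q$-equilibrium. Let $d_j=\max\{1-p_j,0\}$ and $D=d(X)$. Since $u_i(S_i)\leq d(S_i)$, the utilities of the agents add up to at most $D$.

For each agent $i$ there is a $b$ with $d(X_{i,b})\leq D/h$. The bundle $A$ of all items outside $X_{i,b}$ that cost less than $1$ satisfies $v_i(A)=|A|$, and so $u_i(A)\geq(1-\frac1h)D$. Adding the $n$ equilibrium conditions we obtain
\[
D\;\geq\;\sum_{i\in N}u_i(S_i)\;\geq\;qn\Bigl(1-\frac1h\Bigr)D .
\]
Hence $D=0$. Every price is then at least $1$, and every item is allocated.

Since $u_i(S_i)\geq0$, we must have $v_i(S_i)=|S_i|$. Thus for each $i$ there is a $b_i$ with $S_i\cap X_{i,b_i}=\emptyset$. No agent holds the item $(b_1,\ldots,b_n)$, a contradiction.
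\end{proof}

Additive economies have Walrasian equilibria. Theorem~\ref{the:agents} shows that arbitrarily small departures from additivity, all of them toward decreasing marginal values, bring the guarantee down from $1$ to at most $\frac1n$.

\section{Restricted markets} \label{sec:restricted}
Our remaining constructions use agents who are unable to hold certain combinations of items. Free disposal seems to rule such agents out, but guards let us simulate them.

\begin{definition}
In a {\em restricted market} each agent $i$ has weights $c_i(j)\geq0$ and a family ${\cal F}_i$ of {\em admissible} bundles, which contains $\emptyset$ and is closed under taking subsets. The utility of $A\in{\cal F}_i$ is $u_i(A)=c_i(A)-p(A)$, where $c_i(A)=\sum_{j\in A}c_i(j)$. A $q$-equilibrium is an outcome in which, for every $i$, the bundle $S_i$ is admissible and $u_i(S_i)\geq q\,u_i(A)$ for all $A\in{\cal F}_i$.
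\end{definition}

The two properties listed after Definition~\ref{def:quasi} hold here as well, for admissible bundles. When we describe admissible bundles we leave the empty one unmentioned.

\begin{lemma} \label{the:transfer}
For every restricted market there are two economies $E_1$ and $E_2$ on the same items such that
\begin{enumerate}
\item the valuations of $E_1$ are submodular;
\item the valuations of $E_2$ are XOS, and they are $k$-demand for every $k\geq1$ that bounds the size of the admissible bundles;
\item for every $q>0$, if $E_1$ or $E_2$ has a $q$-equilibrium, then so does the restricted market.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:technical}.

\section{Submodular economies: the number of items} \label{sec:items}
The economy of Theorem~\ref{the:agents} has at least $2^n$ items, so in terms of $m$ it gives only a logarithmic bound. We now give a polynomial one. As in the XOS example discussed in~\cite{FGL}, one agent hesitates between a single item and a large set. Here that agent faces just enough unit-demand competitors to leave it one item of the set.

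\begin{theorem} \label{the:items}
For every $m\geq3$ there is a submodular economy with $m$ items that has no $q$-equilibrium with $q>\frac1{\sqrt{m-1}}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{the:transfer} it suffices to describe a restricted market. Its items are an item $b$ and a set $Y$ of $m-1$ other items. All weights are $1$. There are $m-2$ {\em small} agents, whose admissible bundles are the singletons of $Y$. There is one {\em large} agent, whose admissible bundles are $\{b\}$ and all subsets of $Y$.

Consider a $q$-equilibrium with $q>0$ and let $d_j=1-p_j$. We claim that $d_j>0$ for some $j\in Y$. Otherwise all of $Y$ is allocated. The large agent then holds a nonempty subset of $Y$, and its utility is not positive. But $b$ is then unallocated and offers it utility $1$, a contradiction.

It follows that every agent has positive utility. Each small agent therefore holds one item of $Y$. Let $y$ be the remaining item of $Y$. The equilibrium conditions of the small agents give $d_j\geq q\,d_y$ for all $j\in Y-\{y\}$.

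The large agent holds $\{y\}$ or $\{b\}$. In the second case $y$ is unallocated and $d_y=1$. In both cases its utility $u$ satisfies $0<u\leq d_y$. Comparing with the bundle $Y$ we get
\[
d_y\;\geq\;u\;\geq\;q\,d(Y)\;\geq\;q\bigl(1+(m-2)q\bigr)d_y\;\geq\;(m-1)\,q^2d_y .
\]
Hence $(m-1)q^2\leq1$.
\end{proof}

\section{Bounded demand} \label{sec:demand}
Applied to XOS $k$-demand agents, the market of Section~\ref{sec:items} excludes only qualities above roughly $1/\sqrt k$. The reason is that the small agents also settle for a fraction $q$, so that their items can be made nearly as expensive as they are valuable. To reach $\frac1k$ we need $k$ items that are all cheap as long as a certain agent stays away from them, but of which it can never get more than one.

Throughout this section fix $k\geq2$ and $q$ with $\frac1k<q\leq1$. Choose $0<\eta<1$ and an integer $h\geq1$ such that
\begin{equation} \label{eq:parameters}
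qk(1-\eta)>1\qquad\mbox{and}\qquad q^2\eta\,(qk)^h>2k .
\end{equation}

\begin{definition} \label{def:relay}
Let $x$ and $y$ be distinct items of a restricted market. A {\em relay from $x$ to $y$} consists of the following further items and agents.

Its {\em inner items} form disjoint layers $Z_0,Z_1,\ldots,Z_h$, with $Z_0=\{z_0\}$ and $|Z_l|=k$ for $l\geq1$. All agents of the relay give weight $W_l=k^{2l+2}$ to each item of $Z_l$. Its agents are one {\em keeper} for each inner item, and a {\em head}.
\begin{itemize}
\item The keeper of $z_0$ is called the {\em tail}. Its admissible bundles are $\{z_0\}$ and $\{x\}$, and it gives weight $\eta$ to $x$.
\item For $l\geq1$, the admissible bundles of the keeper of $z\in Z_l$ are $\{z\}$ and all subsets of $Z_{l-1}$.
\item The admissible bundles of the head are $\{y\}$ and all subsets of $Z_h$, and it gives weight $2k$ to $y$.
\end{itemize}
For every other agent of the market we require that no admissible bundle contain an inner item, and that every admissible bundle containing $y$ have weight less than $2k$.
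\end{definition}

The next lemma says that a relay acts as a single agent who takes exactly one of $x$ and $y$. This agent is willing to pay $2k$ for $y$ and only $\eta$ for $x$. Nevertheless it gives up $y$ whenever $x$ would otherwise go unsold.

\begin{lemma} \label{the:relay}
In every $q$-equilibrium of a restricted market that contains a relay from $x$ to $y$:
\begin{enumerate}
\item[(a)] if the tail holds $x$, then the head does not hold $y$;
\item[(b)] if the tail does not hold $x$, then the head holds $y$;
\item[(c)] the item $x$ is allocated.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose the keeper of some $z\in Z_l$ does not hold $z$. Its utility is at most $\eta$ if $l=0$, and at most $kW_{l-1}$ if $l\geq1$. In both cases it is at most $W_l/k$, which is less than $qW_l$. So $p_z>0$, and $z$ is allocated. If $l<h$, its holder is the keeper of an item of $Z_{l+1}$, who therefore does not hold its own item. If $l=h$, its holder is the head, who therefore does not hold $y$. When the tail holds $x$ it does not hold $z_0$, and we apply this argument for $l=0,1,\ldots,h$ in turn.

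For (b) and (c) we may assume that the tail does not hold $x$. For $z\in Z_l$ put $d_z=W_l-p_z$, and let $D$ be the set of inner items with $d_z>0$. Keepers now hold only inner items, so a keeper with positive utility holds an item of $D$. The keepers of the items of $D$ all have positive utility, and there are $|D|$ of them. Hence each of them holds exactly one item of $D$, and no other agent holds any.

Moreover, each item of $D$ is held by its own keeper. For $z_0$ this is so because the tail can hold no other inner item. If it is so for $D\cap Z_{l-1}$, then the only item of $D$ left for the keeper of $z\in D\cap Z_l$ is $z$. We have shown:
\begin{quote}
$(*)$ The head holds no item of $D$. If the keeper of an inner item $z$ has positive utility, then its bundle is $\{z\}$ and its utility is $d_z$.
\end{quote}

(b) Suppose the head does not hold $y$. By $(*)$ its utility is not positive, so $p_y\geq2k$. Then $y$ is allocated to another agent. By Definition~\ref{def:relay} that agent has negative utility, a contradiction.

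(c) Suppose $x$ is unallocated, so that $p_x=0$. The tail has utility at least $q\eta$, and $(*)$ gives $d_{z_0}\geq q\eta$. We claim that
\[
d_z\;\geq\;q^2\eta\,(qk)^{l-1}\qquad\mbox{for } 1\leq l\leq h \mbox{ and } z\in Z_l .
\]
The keeper of $z\in Z_l$ has utility at least $q\,d(Z_{l-1})$. For $l=1$ this is at least $q^2\eta$. For $l\geq2$ it is, by induction, at least $qk\cdot q^2\eta(qk)^{l-2}$. In both cases $(*)$ gives the claim.

The head therefore has utility at least $q\,d(Z_h)\geq q^2\eta(qk)^h$, which exceeds $2k$ by~(\ref{eq:parameters}). But by (b) its bundle is $\{y\}$, of weight $2k$. This is a contradiction.
\end{proof}

\begin{theorem} \label{the:demand}
For every $k\geq2$ and every $q$ with $\frac1k<q\leq1$ there is an economy of XOS $k$-demand valuations that has no $q$-equilibrium.
\end{theorem}
\begin{proof}
By Lemma~\ref{the:transfer} it suffices to build a restricted market that has no $q$-equilibrium and whose admissible bundles have at most $k$ items.

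A {\em chain} consists of items $x_0,x_1,\ldots,x_k$ and, for $t=1,\ldots,k$, a separate relay from $x_t$ to $x_{t-1}$. We speak of tail $t$ and head $t$. The market consists of two disjoint chains, on the items $x_t$ and $x'_t$, and of one more agent, the {\em buyer}. The buyer has weights $1$. Its admissible bundles are the subsets of $\{x_1,\ldots,x_k\}$ and the subsets of $\{x'_1,\ldots,x'_k\}$.

The item $x_0$ can be held only by head $1$. For $t\geq1$ the item $x_t$ can be held only by the buyer, by tail $t$, or, if $t<k$, by head $t+1$. The admissible bundles of the buyer have weight at most $k$, and tail $t$ gives weight $\eta$ to $\{x_t\}$. So the requirements of Definition~\ref{def:relay} are met. Suppose there is a $q$-equilibrium.

{\em The buyer holds at most one item.} Suppose it holds $x_t$. Then tail $t$ does not, so by (b) head $t$ holds $x_{t-1}$. If $t\geq2$, then tail $t-1$ does not hold $x_{t-1}$, so head $t-1$ holds $x_{t-2}$, and so on. Thus the buyer holds no $x_s$ with $s<t$. The same applies to the second chain. The utility of the buyer is therefore at most $1$.

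{\em A chain from which the buyer holds nothing is cheap.} There is such a chain, say the first. By (c) the item $x_k$ is allocated, and its holder must be tail $k$. By (a), head $k$ does not hold $x_{k-1}$. By (c) that item is allocated, and so its holder is tail $k-1$. Continuing in this way, tail $t$ holds $x_t$ for every $t\geq1$. Since the tails have nonnegative utility, each of these $k$ items costs at most $\eta$.

The bundle $\{x_1,\ldots,x_k\}$ thus has utility at least $k(1-\eta)$ for the buyer. The equilibrium condition gives $1\geq qk(1-\eta)$, contrary to~(\ref{eq:parameters}).
\end{proof}

Theorems~\ref{the:matching} and~\ref{the:demand} together show that the best guarantee for $k$-demand valuations is exactly $\frac1k$, whether they are required to be XOS, subadditive or only singleton-bounded.

\section{Summary and open questions} \label{sec:open}
The table lists what has been proved. In each row the parameters that are not mentioned are unrestricted.

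\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Economies & Guaranteed & Not guaranteed \\ \hline
$a$-submodular, $a>1$ & $0$ & $q>0$ \\
singleton-bounded, $m\geq3$ items & $1/m$ & $q>1/m$ \\
submodular or subadditive, $2$ agents & $1/2$ & $q>1/2$ \\
submodular or subadditive, $n\geq3$ agents & $1/(n+1)$ & $q>1/n$ \\
XOS or subadditive, $k$-demand, $k\geq2$ & $1/k$ & $q>1/k$ \\
submodular or subadditive, $m\geq3$ items & $1/m$ & $q>1/\sqrt{m-1}$
\end{tabular}
\end{center}

The widest gap is in the last row. Does every subadditive economy have an equilibrium of quality $\Omega(1/\sqrt m)$? Theorem~\ref{the:demand} does not exclude this, since its economy has more than $k^2$ items. A smaller gap is in the fourth row: can quality $\frac1n$ always be reached with $n\geq3$ subadditive agents? Our proof loses by counting the unallocated items as an additional part. Finally, the submodular valuations produced by Lemma~\ref{the:transfer} are not $k$-demand. What is the threshold for valuations that have both properties?

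\section{Conclusion: values and utilities} \label{sec:conclusion}
Every submodular economy has a local equilibrium of quality $(1,1)$~\cite{FKL,Leh}, yet such economies guarantee no constant quasi-Walrasian quality. The contrast that Lehmann observed between the two notions is therefore not due to complementarity alone.

The proofs point to another cause. A local equilibrium grants an agent a tolerance that is proportional to {\em values}. A quasi-Walrasian equilibrium grants a tolerance that is proportional to {\em utilities}, and competition can drive utilities to zero while values stay large. When that happens no tolerance is left, and a single item that nobody can take at its price destroys the equilibrium. Lowering that price creates a surplus, and every agent who could buy the item then claims a share of it. For the same reason our lower bounds concern relative losses of utility only. They do not rule out outcomes in which every agent's loss is small compared with the value of the goods traded.

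\appendix

\section{Two subadditive agents} \label{app:two}
We prove the second claim of Theorem~\ref{the:subadditive}.

\begin{proof}
Let $V_i=v_i(X)$, and say that agent $i$ {\em accepts} $A$ if $v_i(A)\geq V_i/2$. By subadditivity each agent accepts at least one of $A$ and $X-A$. If agent $1$ accepts some $A$ and agent $2$ accepts $X-A$, this allocation with zero prices is a $\frac12$-equilibrium.

Otherwise, for every $A$, one of $A$ and $X-A$ is accepted by both agents and the other by neither. The set $X$ is accepted, so $\emptyset$ is not. Let $B$ be a maximal set that is not accepted, let $j\notin B$, and let $B'=X-B-\{j\}$. Since $B\cup\{j\}$ is accepted, $B'$ is not. Hence
\[
b_i\;=\;\max\{v_i(B),v_i(B')\}\;<\;V_i/2\qquad(i=1,2).
\]
Give $j$ the price $P=\min_i(V_i-2b_i)>0$ and all other items the price $0$. A bundle containing $j$ has utility at most $V_i-P$ for agent $i$. A bundle without $j$ has utility at most $v_i(B\cup B')\leq2b_i\leq V_i-P$. It therefore suffices to give each agent $i$ utility at least $(V_i-P)/2$.

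Renaming the agents and exchanging $B$ with $B'$ if necessary, assume that $P=V_1-2b_1$ and $b_1=v_1(B)$. Give $B$ to agent $1$ and $B'\cup\{j\}$ to agent $2$. The utility of agent $1$ is $b_1=(V_1-P)/2$. By subadditivity the utility of agent $2$ is at least
\[
V_2-v_2(B)-P\;\geq\;V_2-P-b_2\;\geq\;(V_2-P)/2 .
\]
\end{proof}

\section{A technical lemma} \label{app:technical}
We prove Lemma~\ref{the:transfer}. Hiding a construction inside a small perturbation of a large, well-behaved valuation is a device also used in~\cite{FGL}. Here the large part is additive, and the guards cancel it from the utilities.

\begin{proof}
Let $C=1+\max_ic_i(X)$ and $L=2^mC$. Both economies contain the agents of the restricted market and, for each item, two guards at level $L$. The guards are unit-demand, so they belong to all the classes in question.

In $E_1$ the valuation of agent $i$ is
\[
v_i(A)\;=\;L|A|+c_i(A)-C\,\bigl|\{B\subseteq A: B\notin{\cal F}_i\}\bigr| .
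\]
It vanishes on $\emptyset$. For $j\notin A$ we have
\[
v_i(j\mid A)\;=\;L+c_i(j)-C\,\bigl|\{B\subseteq A: B\cup\{j\}\notin{\cal F}_i\}\bigr| ,
\]
which is nonnegative and does not increase with $A$. So $v_i$ is monotone and submodular.

In $E_2$ the valuation of agent $i$ is
\[
v_i(A)\;=\;\max\{L|B|+c_i(B): B\subseteq A,\ B\in{\cal F}_i\}.
\]
Since ${\cal F}_i$ is closed under taking subsets, this is the maximum over $F\in{\cal F}_i$ of the additive valuations $A\mapsto L|A\cap F|+c_i(A\cap F)$. So $v_i$ is XOS. It is $k$-demand if admissible bundles have at most $k$ items.

In both economies
\begin{equation} \label{eq:shift}
v_i(A)-L|A|=c_i(A)\ \mbox{ if } A\in{\cal F}_i,\qquad
v_i(A)-L|A|<0\ \mbox{ if } A\notin{\cal F}_i .
\end{equation}
Indeed, for $A\notin{\cal F}_i$ the difference is at most $c_i(X)-C$ in $E_1$ and at most $c_i(X)-L$ in $E_2$.

Take a $q$-equilibrium of either economy with $q>0$, and put $\bar p_j=p_j-L$. By Lemma~\ref{the:guards}, $\bar p$ is nonnegative and vanishes on the items that are unallocated or held by guards. Remove the guards and declare their items unallocated. With the prices $\bar p$ this is an outcome of the restricted market. Since $u_i(S_i)\geq0$, (\ref{eq:shift}) shows that each $S_i$ is admissible. By~(\ref{eq:shift}) again, $v_i(A)-p(A)=c_i(A)-\bar p(A)$ for every admissible $A$. The outcome is therefore a $q$-equilibrium of the restricted market.
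\end{proof}

\end{document}
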